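# Dynamic Regret of Follow the Weighted Leader in Online Markov Decision Processes: A Short Proof

Claude

*Autonomous unpublished manuscript*

***Abstract*— Li and Li bounded the dynamic regret of Follow the Weighted Leader (FWL), an online algorithm for Markov decision processes with known transitions and changing rewards. This paper gives a short proof of their theorem. FWL is exactly optimal in hindsight for a modified reward sequence, so its regret is at most the size of the modification. One elementary lemma bounds this size. The resulting inequality is stronger than the original: one of the three terms disappears, and the prediction error is no longer multiplied by a constant depending on the transitions.**

## I. Introduction

We consider a finite Markov decision process (MDP) whose transition probabilities are known and whose reward function $r_t$ is revealed only after the action at time $t$. The *dynamic regret* of an online algorithm is the reward it loses against the best sequence of policies in hindsight.

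Li and Li [1] proposed the algorithm FWL. It predicts $r_t$ by a weighted average $\hat r_t$ of past rewards and plays an average-reward optimal policy for that prediction. Their main theorem [1, Theorem 1] bounds its dynamic regret by

$$\kappa\sum_{t=1}^T\|r_t-r_{t+1}\|_\infty+(2+\kappa)\sum_{t=1}^T\|r_t-\hat r_t\|_\infty+\kappa\sum_{t=1}^T\|\hat r_{t+1}-\hat r_t\|_\infty, \tag{1}$$

where $r_{T+1}=\hat r_{T+1}=0$ and $\kappa$ depends only on the transitions.

Their proof uses nine lemmas. It builds one approximate value function from the true rewards and another from the predictions. Two backward inductions compare these with the offline optimum and with FWL, and a third estimate compares them with each other. The errors are controlled by a perturbation bound for the gain and, through an auxiliary stochastic shortest path problem, one for the bias.

We prove a stronger bound under the same assumptions with one telescoping sum and one lemma. Two observations account for the saving.

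1. The Bellman equations for the *predictions* already control the offline optimum. The average-reward problems for the true rewards are therefore not needed, and neither are the approximate value functions.
2. When errors are measured in span, the gains cancel. No separate estimate for them is needed.

The only result we import is the textbook fact that the Bellman equations have a solution, which is already needed to define FWL.

### A. Related works

The closest work is [1], and we know of no other proof of (1). The idea of charging regret to the movement of the bias comes from there. The equality in our (7) is a form of the identity used in [1, Lemma 6].

Our tools are classical. The modified reward is an instance of potential-based reward shaping [2] with a time-dependent potential [3]. Telescoping a bias along a trajectory is standard in regret analysis [4]. Stopping the chain at a recurrent state, and the resulting factor $n/(1-\rho)$, are taken from Bertsekas [5], [6], as they are in [1].

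Lipschitz continuity of the bias is also known. A sup-norm version follows from [1, Lemmas 3 and 4]. A span version, with a constant defined by deviation matrices, follows from Zurek and Chen [7, Lemma 4.3]. Our Lemma 1 proves it directly, with the constant required for (1).

Other dynamic regret analyses treat different settings: time-varying transitions [8], unknown models with bandit feedback [9], [10], comparators of bounded path length [11], and look-ahead forecasts [12].

### B. Notations

For a real function $x$ on a finite set, let $\|x\|_\infty=\max|x|$ and $\operatorname{sp}(x)=\max x-\min x$. The span $\operatorname{sp}$ is a seminorm that vanishes on constants, and $\operatorname{sp}(x)\le2\|x\|_\infty$. Any two weighted averages of the values of $x$ differ by at most $\operatorname{sp}(x)$. Vector inequalities are entrywise, and $e$ is the all-ones vector.

## II. Problem formulation

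The state space is $S=\{1,\dots,n\}$ and the action space is $A=\{a^1,\dots,a^m\}$. Action $a$ moves the system from $i$ to $j$ with probability $p_{ij}(a)$. For $h\in\mathbb R^n$, write

$$(Ph)(i,a)=\sum_{j}p_{ij}(a)h(j).$$

Each value of $Ph$ is an average of $h$, so $\operatorname{sp}(Ph)\le\operatorname{sp}(h)$.

The rewards $r_1,\dots,r_T:S\times A\to\mathbb R$ are arbitrary and fixed before play. A policy $\pi$ assigns a distribution $\pi(\cdot|i)$ on $A$ to each state $i$. An online algorithm chooses its policy $\pi_t$ as a function of the transitions and of $r_1,\dots,r_{t-1}$.

### A. Performance metric: dynamic regret

For a policy sequence $\sigma$ and an initial state $i$, let

$$J_T(\sigma)(i)=\mathbb E^\sigma_i\sum_{t=1}^Tr_t(s_t,a_t),\qquad J_T^*(i)=\max_\sigma J_T(\sigma)(i).$$

The dynamic regret of an algorithm $\mathcal A$ is

$$\|J_T^*-J_T(\mathcal A)\|_\infty=\max_{i,\sigma}\,[J_T(\sigma)(i)-J_T(\mathcal A)(i)].$$

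### B. Assumptions

The assumptions are those of [1].

**Assumption 1.** *Under each stationary policy, the chain has exactly one recurrent class.*

**Assumption 2.** *State $n$ is recurrent under each stationary policy.*

Define

$$\rho=\max_{i,\pi}\ \mathbb P^\pi_i(s_2\ne n,\dots,s_{n+1}\ne n),\qquad\kappa=\frac{2n}{1-\rho}, \tag{2}$$

where $\pi$ ranges over the finitely many deterministic stationary policies. Under each of them, every state (including $n$) has a path to $n$ of positive length and positive probability. A shortest such path has at most $n$ steps, so $\rho<1$. Maximizing over a larger class of policies can only increase $\rho$, so our $\kappa$ is at most that of [1].

### C. Preliminaries: the Bellman equations

Under Assumption 1, for each reward function $r$ there are a scalar $g_r$ (the *gain*) and a vector $h_r$ (the *bias*) such that

$$g_r+h_r(i)=\max_{a\in A}\,(r+Ph_r)(i,a),\qquad i\in S. \tag{3}$$

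See [13, Theorem 8.4.3]. Adding a constant to $h_r$ preserves (3), so we take $h_r(n)=0$. For $r=0$ we take $g_r=0$ and $h_r=0$.

A policy is *greedy* for $r$ if, at every state, it uses only actions attaining the maximum in (3).

## III. Online Algorithm: Follow the Weighted Leader

**Algorithm 1 (FWL [1]).** Fix $\theta\in[0,1)$.

1. Set $\hat r_1=0$ and play any policy $\pi_1$.
2. For $t=2,\dots,T$, set $\hat r_t=(1-\theta)r_{t-1}+\theta\hat r_{t-1}$ and play a policy $\pi_t$ that is greedy for $\hat r_t$.

Every policy is greedy for the zero reward, so $\pi_t$ is greedy for $\hat r_t$ at $t=1$ as well. As in [1], we put $r_0=r_{T+1}=\hat r_{T+1}=0$.

The pseudocode in [1] asks for an average optimal policy. That policy is obtained from (3) in [1, Section II-C], and the proof of [1, Lemma 6] uses its greediness. Appendix B shows that this reading is necessary: (1) can fail for policies that merely maximize the average reward.

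## IV. Regret Analysis

We state the upper bounds, then the matching lower bound, and then give the proofs.

### A. Regret Upper Bounds

**Theorem 1.** *Under Assumptions 1 and 2,*

$$\|J_T^*-J_T(FWL)\|_\infty\le\sum_{t=1}^T\operatorname{sp}(r_t-\hat r_t)+\frac{n}{1-\rho}\sum_{t=1}^T\operatorname{sp}(\hat r_{t+1}-\hat r_t). \tag{4}$$

*In particular,*

$$\|J_T^*-J_T(FWL)\|_\infty\le2\sum_{t=1}^T\|r_t-\hat r_t\|_\infty+\kappa\sum_{t=1}^T\|\hat r_{t+1}-\hat r_t\|_\infty. \tag{5}$$

The right side of (5) is (1) with its first sum deleted and with $2+\kappa$ lowered to $2$. Thus Theorem 1 implies [1, Theorem 1].

Let $V_T=\sum_{t=1}^{T+1}\|r_t-r_{t-1}\|_\infty$ be the total variation of the rewards. Appendix A derives the following consequence.

**Corollary 1.** *Under Assumptions 1 and 2,*

$$\|J_T^*-J_T(FWL)\|_\infty\le\Big(\kappa+\frac2{1-\theta}\Big)V_T.$$

The corresponding factor in [1, Corollary 1] is $3\kappa+(2+\kappa)/(1-\theta)$.

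### B. Fundamental Lower Bound

For completeness we include the lower bound of [1], which shows that linear dependence on $V_T$ is unavoidable.

**Theorem 2** ([1, Theorem 2]). *Let $m\ge2$, $T\ge1$ and $K>0$. For any transitions and any online algorithm, some reward sequence with $V_T\le K$ forces dynamic regret at least $K/4$.*

### C. Proof of Theorem 1

The proof has two steps. The first bounds the regret by the prediction errors and the movement of the bias. The second bounds that movement.

**Step 1: FWL is optimal for modified rewards.** Write $(g_t,h_t)$ for the gain and bias of $\hat r_t$, so that $h_{T+1}=0$. Define

$$\tilde r_t=\hat r_t-g_t+P(h_t-h_{t+1}),\qquad 1\le t\le T.$$

The Bellman equations (3) for $\hat r_t$ say that

$$\tilde r_t(i,a)\le h_t(i)-(Ph_{t+1})(i,a), \tag{6}$$

with equality for the actions that FWL uses. At $(s_t,a_t)$, the right side has expectation $\mathbb E[h_t(s_t)-h_{t+1}(s_{t+1})]$, which telescopes. Hence, for every policy sequence $\sigma$ and initial state $i$,

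$$\mathbb E_i^\sigma\sum_{t=1}^T\tilde r_t(s_t,a_t)\ \le\ h_1(i)\ =\ \mathbb E_i^{FWL}\sum_{t=1}^T\tilde r_t(s_t,a_t). \tag{7}$$

The expectations of $(r_t-\tilde r_t)(s_t,a_t)$ under $\sigma$ and under FWL differ by at most $\operatorname{sp}(r_t-\tilde r_t)$. Together with (7), this gives

$$\begin{aligned}J_T(\sigma)(i)-J_T(FWL)(i)&\le\sum_{t=1}^T\operatorname{sp}(r_t-\tilde r_t)\\&\le\sum_{t=1}^T\big[\operatorname{sp}(r_t-\hat r_t)+\operatorname{sp}(h_{t+1}-h_t)\big].\end{aligned} \tag{8}$$

**Step 2: Bound the movement of the bias.**

**Lemma 1.** *For any reward functions $r$ and $v$,*

$$\operatorname{sp}(h_r-h_v)\le\frac n{1-\rho}\operatorname{sp}(r-v).$$

*Proof.* Put

$$u=h_r-h_v,\qquad M=\max u,\qquad c=\max(r-v)-g_r+g_v.$$

Take a deterministic policy that is greedy for $r$, and let $Q$ be its transition matrix with column $n$ replaced by zeros. Then $Q$ is nonnegative, $Qe\le e$, and $Q^ne\le\rho e$ by (2).

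This policy attains the maximum in (3) for $r$ and gives at most the maximum for $v$. Subtracting, and using $u(n)=0$, we get

$$u\le ce+Qu. \tag{9}$$

Since $M\ge u(n)=0$, (9) gives $M\le c+M$, so $c\ge0$. Applying (9) $n$ times now yields

$$u\le c\sum_{k=0}^{n-1}Q^ke+Q^nu\le(nc+\rho M)e.$$

Hence $M\le nc/(1-\rho)$, that is,

$$\max(h_r-h_v)\le\frac n{1-\rho}\big[\max(r-v)-g_r+g_v\big].$$

Add this to the same inequality with $r$ and $v$ exchanged. The gains cancel, and the lemma follows. □

Applying Lemma 1 to $\hat r_{t+1}$ and $\hat r_t$ in (8), and maximizing over $\sigma$ and $i$, proves (4). Then (5) follows from $\operatorname{sp}(x)\le2\|x\|_\infty$. □

### D. Proof of Theorem 2

We use the familiar deterministic form of the random construction in [1]. Let $b=K/(T+1)$, and define the rewards recursively. The functions $r_1,\dots,r_{t-1}$ determine $\pi_t$. At each state $i$, let $r_t$ pay $b$ for one action minimizing $\pi_t(\cdot|i)$, and $0$ for all others.

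This sequence does not depend on the realized trajectory. Its entries lie in $[0,b]$, so $V_T\le K$. The offline optimum earns $bT$, while the algorithm earns at most $bT/m$. The regret is therefore at least $bT/2\ge K/4$. □

## V. Conclusion

The regret bound of Li and Li follows from two facts: FWL is optimal for a shaped reward sequence, and the bias is Lipschitz in span. The proof of Theorem 1 never uses the averaging rule, so it applies to any sequence of predictions played greedily. Appendix C shows that it also works without Assumption 2, with a different constant.

## Appendix

The proof of Theorem 1 uses nothing from this appendix.

### A. Proof of Corollary 1

We tighten the calculation in [1, Appendix D]. Let $\varepsilon_t=\|r_t-\hat r_t\|_\infty$ and $\delta_t=\|r_t-r_{t-1}\|_\infty$. Then $\varepsilon_1=\delta_1$, and the update rule gives $\varepsilon_t\le\delta_t+\theta\varepsilon_{t-1}$ for $2\le t\le T$. Summing,

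$$(1-\theta)\sum_{t=1}^{T-1}\varepsilon_t+\varepsilon_T\le\sum_{t=1}^T\delta_t. \tag{10}$$

So the first sum in (5) is at most $V_T/(1-\theta)$.

In the second sum, the term with index $t<T$ equals $(1-\theta)\varepsilon_t$, and the last term is $\|\hat r_T\|_\infty\le\varepsilon_T+\delta_{T+1}$. By (10), that sum is at most $V_T$. □

### B. Why the policies must be greedy

Take three states and two actions. At state $3$, action $a^j$ leads to state $j$. From states $1$ and $2$, both actions lead to state $3$. Assumptions 1 and 2 hold.

For $1\le t\le T$ let $r_t=r$, where $r(1,a^2)=r(2,a^2)=-1$ and all other entries are $0$. Then $J_T^*=0$ and $V_T=2$. By the estimates in Appendix A, the quantity (1) stays bounded as $T$ grows.

For $j=1,2$, let $\mu_j$ play $a^j$ at state $3$, $a^1$ at state $j$, and $a^2$ at state $3-j$. Each $\hat r_t$ is a nonnegative multiple of $r$, so both policies attain its optimal average reward $0$. Yet playing $\mu_1,\mu_2,\mu_1,\dots$ from state $3$ earns $-1$ at every even step, for a regret of $\lfloor T/2\rfloor$.

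### C. Removing Assumption 2

Suppose only Assumption 1 holds. Let $\rho'$ be the maximum of $\mathbb P_i^\pi(s_2\ne z,\dots,s_{n+1}\ne z)$ over initial states $i$, deterministic stationary policies $\pi$, and states $z$ recurrent under $\pi$. The argument after (2) gives $\rho'<1$. We claim that Theorem 1 and Corollary 1 hold with $\rho'$ in place of $\rho$.

Only Lemma 1 needs checking. Choose deterministic greedy policies for $r$ and for $v$. Their recurrent classes share a state $z$. Otherwise, a policy agreeing with each of them on its own recurrent class would have two recurrent classes.

Shift $h_r$ and $h_v$ to vanish at $z$. This preserves (3), the greedy policies and $\operatorname{sp}(h_r-h_v)$. The proof of Lemma 1 then applies with column $z$ set to zero in place of column $n$. □
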